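# Simpler Upper Bounds for Online Packing LPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online packing problem of Ochel, Radke and Vöcking, an algorithm raises the variables of a packing LP while knowing the remaining slack of each constraint only up to a factor $\alpha$. Englert, Matsakis and Mucha proved that deterministic algorithms are at most $O(d^2\alpha^{1/d}/\alpha)$-competitive on LPs with $d$ or more variables. We give a short, self-contained proof of this theorem, with leading constant 1. It uses an LP in which only the value of the largest variable has to be tracked.

The same argument applies to randomized algorithms against oblivious adversaries. For $\alpha\ge2$ and LPs with sufficiently many variables, it gives an upper bound of $O(\ln\alpha/\alpha)$. This improves the earlier bound of $O(\ln^2\alpha/\alpha)$ and matches the algorithm of Ochel et al. up to a constant factor.

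## 1 Introduction

Many online problems can be phrased as linear programs whose data arrive over time. In the framework of Buchbinder and Naor [1], the columns of a packing LP arrive one by one. Ochel, Radke and Vöcking [3] consider uncertainty in the capacities instead. Their motivation comes from sensor networks, where the charge left in a battery can only be estimated.

An instance of their problem is a packing LP

$$\max\ b^Tx\qquad\text{subject to}\qquad Ax\le c,\quad x\ge0,$$

with $A$ non-negative and $b,c$ positive. The online algorithm knows $A$, $b$ and a parameter $\alpha\ge1$, but not $c$. It starts at $x=0$. Before each step, the adversary reveals a vector $\ell$ that satisfies

$$\ell\le c\qquad\text{and}\qquad c-Ax\le\alpha(\ell-Ax) \tag{1}$$

at the current solution $x$. The algorithm then moves to some $x'\ge x$ with $Ax'\le\ell$. The entries of $\ell-Ax$ are the *revealed slacks*, and those of $c-Ax$ are the *true slacks*. The algorithm's *profit* is the final (or limiting) value of $b^Tx$. It is $\rho$-competitive if its expected profit is always at least $\rho$ times the optimum of the LP. Upper bounds on $\rho$ are thus impossibility results.

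Ochel et al. [3] gave an $\Omega(\ln\alpha/\alpha)$-competitive algorithm and an upper bound of $O(1/\sqrt\alpha)$. The main theorem of Englert, Matsakis and Mucha [2] is an upper bound of $O(d^2\alpha^{1/d}/\alpha)$ for deterministic algorithms on LPs with $d$ or more variables. From it they derive a bound of $O(m^2\alpha^{1/m}/\alpha)$ for randomized algorithms on LPs with $m^{\lceil m!\ln\alpha\rceil}$ variables. With the best parameters both bounds become $O(\ln^2\alpha/\alpha)$, and the remaining logarithmic gap is left open in [2]. We know of no later simplification or improvement of these bounds.

### 1.1 Our results

We prove the main theorem of [2] in the explicit form $d^2\alpha^{1/d}/\alpha$, for all $\alpha\ge1$ and $d\ge1$.

The outline of the adversary is due to [2]. It presents a symmetric LP and plays rounds with geometrically decreasing slack thresholds. After each round it selects a large variable and relaxes some constraints, and the offline solution uses a variable that was never selected.

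The simplification comes from a different LP. The LP in [2] has one constraint for each *permutation* of the variables, so its tightest constraint depends on their entire sorted order. The analysis needs the rearrangement inequality, a comparison of sorted sequences from different rounds, an induction on their entries, and separate final estimates for selected and unselected variables (Observation 3 and Lemmas 1–3 there).

We use one constraint for each *word*, so variables may repeat. The tightest constraint then has the largest variable in every free position, and its slack has a closed form. This formula shows directly that the maximum of all variables grows by at most $\alpha^{1/d}$ per round, which replaces all four steps. The LP has $d^d$ constraints instead of $d!$, but their number plays no role in the theorem.

The formula also measures what the adversary loses by selecting at random. For $\alpha\ge2$, $m\ge2$ and LPs with at least $(e\lceil\alpha\rceil)^{m-1}$ variables, this gives an upper bound of $4m\alpha^{1/m}/\alpha$ for randomized algorithms. It gains a factor of order $m$ over [2] and closes the logarithmic gap when the number of variables is unrestricted.

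Section 2 contains the complete proof of the main theorem. Section 3 treats randomized algorithms, and Section 4 lists remaining questions.

## 2 Deterministic upper bound

**Theorem 1.** *Let $\alpha\ge1$ and let $n\ge d\ge1$ be integers. On LPs with $n$ variables, every deterministic online algorithm has competitive ratio at most $d^2\alpha^{1/d}/\alpha$.*

It suffices to treat $n=d$, since a variable can be replaced everywhere by a sum of several variables. Write $[d]=\{1,\dots,d\}$ and $q=\alpha^{1/d}$. Define weights $p_1,\dots,p_d\ge0$ by

$$p_r+p_{r+1}+\dots+p_d=q^{-r}\qquad(r=1,\dots,d).$$

The LP, with every right hand side at its starting value 1, is

$$\begin{aligned}\max\quad&x_1+\dots+x_d\\ \text{for all words }w\in[d]^d:\quad&p_1x_{w_1}+\dots+p_dx_{w_d}\le1\\ &x_1,\dots,x_d\ge0 .\end{aligned}$$

The adversary plays rounds $1,\dots,d$ and chooses letters $z_1,\dots,z_{d-1}\in[d]$ along the way. In round $r$, a constraint is *active* if its word begins with $z_1\dots z_{r-1}$. Active constraints have revealed right hand side 1. A round $r<d$ ends as soon as some active constraint has revealed slack at most $q^{-r}$. The adversary then

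- lets $z_r$ be the index of a largest variable (repetitions are allowed), and
- raises the revealed right hand side of every active constraint with $w_r\ne z_r$ to $\alpha q^{-r}$, where it stays.

The test for the end of the new round is made before anything is revealed, so a round may contain no steps. Round $d$ lasts for the rest of the run. If the run never reaches round $d$, the missing letters are chosen arbitrarily.

The *level* of the constraint $w$ is the first $r<d$ with $w_r\ne z_r$, or $d$ if there is none. The true right hand side of a constraint of level $r$ is $\alpha q^{-r}\ge1$.

**Observation 1.** *The adversary satisfies (1).*

*Proof.* Inactive constraints and constraints of level $d$ are revealed exactly. A constraint of level $r<d$ is active only in rounds $1,\dots,r$. Whenever it is revealed in these rounds, its right hand side is shown as $1\le\alpha q^{-r}$ and its revealed slack exceeds $q^{-r}$, while its true slack is at most $\alpha q^{-r}$. □

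**Lemma 1.** *In each round, $M=\max_j x_j$ grows by at most $q$.*

*Proof.* In round $r$, the letters $w_r,\dots,w_d$ of an active constraint are unrestricted, and its slack is smallest when all of them name a largest variable. The smallest revealed slack of an active constraint is therefore

$$s_r=1-\sum_{i<r}p_ix_{z_i}-q^{-r}M. \tag{2}$$

At every point $x$, these expressions satisfy

$$s_{r+1}=s_r+p_r\,(M-x_{z_r}). \tag{3}$$

When round $r$ ends, we have $s_r\le q^{-r}$ and $x_{z_r}=M$, so $s_{r+1}\le q^{-r}$. Since $s_1=1$ initially, every round $r$ starts with $s_r\le q^{-(r-1)}$.

No variable ever decreases, so by (2) an increase of $M$ by $\Delta$ lowers $s_r$ by at least $q^{-r}\Delta$. The algorithm must keep $s_r\ge0$ in every step of round $r$, including the last. Hence $\Delta\le q$. □

**Lemma 2.** *The optimal offline profit is at least $\alpha$.*

*Proof.* Choose $k\in[d]\setminus\{z_1,\dots,z_{d-1}\}$. Set $x_k=\alpha$ and all other variables to 0. A word of level $r$ begins with $z_1\dots z_{r-1}$, so it can contain $k$ only in positions $r,\dots,d$. Its left hand side is thus at most $\alpha(p_r+\dots+p_d)=\alpha q^{-r}$, which is its true right hand side. □

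There are at most $d$ rounds, so by Lemma 1 no variable ever exceeds $dq$. The online profit is at most $d^2q$, and Theorem 1 follows from Lemma 2. □

## 3 Randomized upper bound

An oblivious adversary cannot see which variable is largest. By (3), however, it is enough to select one that is nearly largest. We replace the variables by sums that are nearly equal on average, whatever the algorithm does, and choose the letters at random. Substituting sums for variables and applying Yao's principle [4] follows [2], where the technique is traced back to [3]. In [2], many adversaries run in parallel so that one of them guesses an entire permutation. Here a single adversary suffices.

**Oblivious inputs.** We use the model of [2, Section 3]. For each constraint $i$, the adversary fixes in advance a non-decreasing function $\ell_i$, which gives the revealed right hand side in terms of the current left hand side $\lambda$. It must satisfy $\ell_i(\lambda)=c_i$ for $\lambda\ge c_i$, and $c_i-\lambda\le\alpha(\ell_i(\lambda)-\lambda)$ for $\lambda<c_i$. The algorithm sees $\ell_i$ only up to the current value of $\lambda$.

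**Nearly equal sums.** Let $\alpha\ge2$, $m\ge2$ and $N=(m-1)\lceil\alpha\rceil$. There is a variable $x_S$ for each $S\subseteq[N]$ of size $m-1$, and the objective is $X=\sum_Sx_S$. Put

$$y_j=\sum_{S\not\ni j}x_S\quad(j\in[N]),\qquad M=\max_jy_j .$$

Each $S$ contains at most a $1/\alpha$ fraction of $[N]$, so

$$\Big(1-\frac1\alpha\Big)X\ \le\ \frac1N\sum_{j=1}^Ny_j\ \le\ M\ \le\ X. \tag{4}$$

Define $q=\alpha^{1/m}$ and $p_1,\dots,p_m$ as in Section 2, with $m$ in place of $d$. For each word $w\in[N]^m$ there is a constraint with left hand side $\sum_ip_iy_{w_i}$.

Draw $z_1,\dots,z_{m-1}\in[N]$ independently and uniformly, and define levels as before. A constraint of level $r$ has true right hand side $\alpha q^{-r}$ and, as in [2], a threshold function

$$\ell_w(\lambda)=\begin{cases}1&\text{if }\lambda<1-q^{-r},\\ \alpha q^{-r}&\text{otherwise.}\end{cases}$$

This input is valid: in the first case the revealed slack exceeds $q^{-r}$, and in the second case it is exact.

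The optimum is at least $\alpha$. Indeed, set $x_S=\alpha$ for one $S\supseteq\{z_1,\dots,z_{m-1}\}$ and all other variables to 0. Then every $y_{z_i}$ is 0 and every $y_j$ is at most $\alpha$, so a constraint of level $r$ has left hand side at most $\alpha q^{-r}$.

Now fix a deterministic algorithm. For the analysis, define active constraints as before, and define $s_r$ by (2) with $y$ in place of $x$. Identity (3) holds with the same substitution. Divide the run into rounds $1,\dots,m$, where a round $r<m$ ends as soon as $s_r\le q^{-r}$.

**Observation 2.** *Before each step of round $r$, all active constraints show right hand side 1. The run up to the end of round $r$ depends only on $z_1,\dots,z_{r-1}$.*

*Proof.* An active constraint has some level $t\ge r$. If $t=m$, its function is constantly 1. Otherwise $r<m$, and since the round has not ended, the left hand side is less than $1-q^{-r}\le1-q^{-t}$. In both cases the algorithm has seen only the value 1. The level of an inactive constraint, and hence its whole function, is determined by $z_1,\dots,z_{r-1}$. The second claim follows by induction on the steps. □

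**Lemma 3.** *In each round, the expected growth of $M$ is at most $2q$, where a round that is never reached contributes 0.*

*Proof.* The constraints active in round $r$ were active in all earlier rounds. By Observation 2, we therefore have $s_r\ge0$ throughout round $r$, including at its end. By (2), this gives $M\le q^r\le\alpha$, and the growth of $M$ in round $r$ is at most $q^r$ times the value of $s_r$ at the start of the round. For round 1 this is $q$.

For round $r+1$, condition on $z_1,\dots,z_{r-1}$. These letters determine whether round $r$ ends and, if so, at which point $x$. The letter $z_r$ is still uniform, so at that point (4) gives

$$\mathbb E[M-y_{z_r}]\le M/\alpha\le1.$$

By (3), round $r+1$ starts with $\mathbb E[s_{r+1}]\le q^{-r}+p_r\le2q^{-r}$. Multiplying by $q^{r+1}$ proves the claim. □

Since $\alpha\ge2$, inequality (4) gives $X\le2M$. The expected profit of every deterministic algorithm is thus at most $4mq$. Averaging over the random bits of a randomized algorithm shows that, for some fixed choice of the letters, its expected profit is also at most $4mq$. Further variables can be added as in Section 2. We have proved the following.

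**Theorem 2.** *Let $\alpha\ge2$, and let $m\ge2$ and $n\ge\binom{(m-1)\lceil\alpha\rceil}{m-1}$ be integers. On LPs with $n$ variables, every randomized online algorithm has competitive ratio at most $4m\alpha^{1/m}/\alpha$ against an oblivious adversary.*

Taking $m=\lceil\ln\alpha\rceil+1$ yields a bound that matches the algorithm of [3] up to a constant factor.

**Corollary 1.** *For $\alpha\ge2$ and an unrestricted number of variables, every online algorithm, deterministic or randomized, has competitive ratio at most $4e(\ln\alpha+2)/\alpha$.*

*Remark 1.* Theorem 2 implies the randomized bound of [2, Theorem 4], including its number of variables. That bound is trivial if $m=1$ or $\alpha<4$, so let $\alpha\ge4$. For $m=2$ we use $\lceil\alpha\rceil\le\alpha^{2\ln2}$ variables. For $m\ge3$ we use at most $(e\lceil\alpha\rceil)^{m-1}\le\alpha^{2(m-1)}$. In both cases this is at most $\alpha^{m!\ln m}\le m^{\lceil m!\ln\alpha\rceil}$.

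## 4 Conclusions

Allowing variables to repeat within a constraint reduces both upper bounds of [2] to the slack formula (2). Together with the algorithm of [3], the resulting bound shows that the best competitive ratio is $\Theta(\ln\alpha/\alpha)$ for large $\alpha$ when the number of variables is unrestricted.

The dependence on the number of variables is not settled here. Theorem 1 reaches $O(\ln^2\alpha/\alpha)$ with $\lceil\ln\alpha\rceil$ variables, whereas Corollary 1 uses $\alpha^{O(\ln\alpha)}$. For two variables, Theorem 1 is tight up to a constant factor by the deterministic algorithm of [2]. We do not know whether it is tight for every fixed $d\ge3$.

## References

1. Niv Buchbinder and Joseph Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2):270–286, 2009.
2. Matthias Englert, Nicolaos Matsakis, and Marcin Mucha. New bounds for online packing LPs. In *Proceedings of the 11th Latin American Symposium on Theoretical Informatics (LATIN)*, 2014.
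3. Marcel Ochel, Klaus Radke, and Berthold Vöcking. Online packing with gradually improving capacity estimations and applications to network lifetime maximization. In *Proceedings of the 39th International Colloquium on Automata, Languages and Programming (ICALP)*, pages 648–659, 2012.
4. Andrew Chi-Chih Yao. Probabilistic computations: Toward a unified measure of complexity. In *Proceedings of the 18th IEEE Symposium on Foundations of Computer Science (FOCS)*, pages 222–227, 1977.
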